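\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newenvironment{proofof}[1]{\par\medskip\noindent{\bf Proof of #1: }}{\hfill\rule{2mm}{2mm}\par\medskip}

\renewcommand{\S}{\mathcal S}
\newcommand{\I}{\mathcal I}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}[1]{\mathbb I\left[#1\right]}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}

\title{Learning Coalition Structures in Unknown Games with Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing algorithms for Coalition Structure Learning (CSL) need a learner who writes the agents' payoffs or knows their valuations. We study CSL in a given finite game whose payoffs are unknown, apart from a bound on their scale. The learner can only propose a default action profile, price each agent's own actions, and observe whether anyone deviates. We characterize what this identifies: the \emph{effective} coalition structure, which equals the true one in generic games. Suppose that any two partners whose actions interact have a synergy of at least $\gamma$ in a $\rho$ fraction of situations. Then we learn the effective structure of $n$ agents with $O(\rho^{-1}n\log n\log(2/\gamma))$ observations. We prove a matching lower bound for $2^{-n/4}\le\rho\le1/4$ and $\gamma\le1/\ln^2n$. In particular, after a random perturbation of inverse-polynomial size, $O(n\log^2n)$ observations recover all coalitions in any bounded finite game. Finally, we let additive private values change adversarially between rounds. For $\rho,\gamma\ge1/\mathrm{polylog}(n)$, learning is still possible with $\widetilde O(n^2)$ observations, and $\Omega(n^2)$ can be necessary.
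\end{abstract}

\section{Introduction}
\label{sec:intro}

A ridesharing platform may suspect that groups of drivers go offline together to trigger a surge. A marketplace may suspect that several sellers have one owner. To find such groups, \citet{xu2024} introduced \emph{Coalition Structure Learning} (CSL). A set $N=\{1,\dots,n\}$ of agents is secretly partitioned into coalitions, each of which maximizes the total utility of its members. The learner presents a game with a default profile and observes one bit, namely whether the default is an equilibrium. Their Iterative Grouping (IG) algorithm recovers the partition with $(1+o(1))n\log_2n$ games, which is optimal.

This guarantee asks a great deal of the learner. IG writes the whole payoff table, and its auction variant must know every bidder's valuation in every round. A platform has neither power. Its agents already play a game, and it does not know their costs or how they affect one another. What it can do is offer a driver a bonus for being online, or charge a seller a fee for a listing. We therefore ask: \emph{can coalitions be found in a game that the learner neither designs nor knows, using only prices on individual actions?} We call this problem \emph{PriceCSL}.

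The method of IG does not carry over. IG makes two agents play a Prisoner's Dilemma, so that one agent's action changes the other's payoff. A price on an agent's own action has no such effect. Prices can only uncover a gain from coordination that the game already contains. Figure~\ref{fig:example} gives an example. Going offline costs a driver $1$, and if both go offline a surge returns $1/2$ to each. Nobody leaves the default (On, On), whether or not the drivers collude. With a bonus of $3/4$ for going offline, independent drivers still stay, but a coalition leaves. The test works only for bonuses in a window that the learner does not know. With $n$ agents, this window also depends in an unknown way on what everyone else is doing.

\begin{figure}[htbp]
\centering
$\begin{array}{|c|c|c|}
\hline &\text{On}&\text{Off}\\
\hline \text{On}&(0,0)&(0,-1)\\
\hline \text{Off}&(-1,0)&(-1/2,-1/2)\\ \hline
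\end{array}
\qquad\qquad
\begin{array}{|c|c|c|}
\hline &\text{On}&\text{Off}\\
\hline \text{On}&(0,0)&(0,-1/4)\\
\hline \text{Off}&(-1/4,0)&(1/4,1/4)\\ \hline
\end{array}$
\caption{Two drivers without prices (left) and with a bonus of $3/4$ for Off (right). On the right, (On, On) is an equilibrium exactly when the drivers are not in a coalition.}
\label{fig:example}
\end{figure}

Formally, agent $i$ has a known finite action set $A_i$ with $|A_i|\ge2$, and an unknown utility $u_i$ on $A=\prod_iA_i$. An \emph{instance} is a pair $(u,\S^*)$, where $\S^*$ is the unknown partition of $N$ into coalitions. We write $[i]_\S$ for the block of a partition $\S$ that contains $i$. Coalition $S$ has utility $U_S=\sum_{i\in S}u_i$. The learner knows a bound on the stakes, which we take as the unit of money:
\begin{equation}
\label{eq:scale}
|U_S(a)-U_S(a')|\le1\quad\text{if $S\in\S^*$ and $a,a'$ differ only in the action of one member of $S$.}
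\end{equation}
A \emph{query} consists of a pure default profile $a\in A$ and fees $f_i:A_i\to\mathbb R$. Its answer is true if no coalition $S$ can strictly increase $U_S-\sum_{i\in S}f_i$ by changing its members' actions while the other agents keep to $a$. Otherwise the answer is false. The \emph{sample complexity} of an algorithm is its worst-case number of queries. Our algorithms use fees in $[-2,2]$, and subtracting a constant turns all of these into subsidies.

We make the following contributions, summarized in Table~\ref{table:summary}.
\textbf{(1).} We determine what prices can identify. It is the \emph{effective} coalition structure, in which a coalition is split only where its utility is additively separable (Theorem~\ref{thm:identify}).
\textbf{(2).} Our main result is that $O(\rho^{-1}n\log n\log(2/\gamma))$ queries learn this structure in every $(\rho,\gamma)$-regular instance (Theorem~\ref{thm:main}). Regularity means that partners who interact at all have synergy at least $\gamma$ in a $\rho$ fraction of situations. Every instance is regular for some $\rho,\gamma>0$. Nothing is assumed about which partners interact, or about the effects of one coalition on another.
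\textbf{(3).} We prove that this bound is optimal in $n$, $\rho$ and $\gamma$ simultaneously, for $2^{-n/4}\le\rho\le1/4$ and $\gamma\le1/\ln^2n$ (Theorem~\ref{thm:lower}). For $\rho=1/4$ and $\gamma=1/n$, the complexity is $\Theta(n\log^2n)$. Giving up both the design and the knowledge of the payoffs then costs exactly one logarithmic factor.
\textbf{(4).} We derive near-linear bounds for randomly perturbed games, for succinct games with bounded parameters, and for games with complementarities (Section~\ref{subsec:classes}).
\textbf{(5).} We show that regular instances remain learnable when an adversary changes additive private values in every round, and that the dependence on $n$ then becomes quadratic in the worst case (Section~\ref{sec:values}).

\begin{table}[htbp]
\centering
\small
\begin{tabular}{|l|l|l|c|}
\hline
Setting & Assumption & Sample Complexity & Section\\ \hline
Unknown game & $(\rho,\gamma)$-regular & $O(\rho^{-1}n\log n\log(2/\gamma))$ & \ref{subsec:algorithm}\\ \hline
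Lower bound & $2^{-n/4}\le\rho\le1/4$, $\gamma\le1/\ln^2n$ & $\Omega(\rho^{-1}n\log n\log(1/\gamma))$ & \ref{subsec:lower}\\ \hline
Smoothed & payoff noise $\sigma$ & $O(n\log n\log(n/\sigma))$ & \ref{subsec:classes}\\ \hline
Order $d$ & $\kappa$ actions, integers in $[-B,B]$ & $O(\kappa^{d+2}n\log n\log(nB))$ & \ref{subsec:classes}\\ \hline
Supermodular & connected by synergies $\ge\gamma$ & $O(n\log(n/\gamma))$ & \ref{subsec:classes}\\ \hline
Changing values & $(\rho,\gamma)$-regular & $O(\rho^{-2}\gamma^{-4}n^2\log n)$ & \ref{subsec:quadratic}\\ \hline
Its lower bound & $\rho=1/2$, $\gamma=1/(8\ln n)$ & $\Omega(n^2)$ & \ref{subsec:quadratic}\\ \hline
\end{tabular}
\caption{Queries needed to learn the effective coalition structure with probability $2/3$.}
\label{table:summary}
\end{table}

\section{Related Work}
\label{sec:related}

The behavior model, the one-bit oracle and the idea of merging blocks by binary search come from \citet{xu2024}. \citet{xu2025} reduce the number of rounds by observing who deviates, and also design the payoffs or valuations. \emph{Inverse Game Theory} instead takes the players as given and infers their utilities \citep{kuleshov2015}. In its active form, \citet{zhang2025} and \citet{yorulmaz2026} learn an unknown game by paying no-regret agents. Like them, we hold agents in place with large payments. Their bounds for normal-form games grow with the number of action profiles, whereas we never learn the game. In \emph{econometrics}, firm conduct is tested using an identified demand system \citep{berry2014}. For binary choice games, \citet{xie2023} shows that collusion is observationally equivalent to equilibrium play with restricted payoffs and equilibrium selection, and tests those restrictions. Theorem~\ref{thm:identify}(c) is a version of that equivalence. Section~\ref{sec:values} uses the regions with zero or two equilibria that are familiar from entry games \citep{bresnahan1991,tamer2003}. Finally, our task is related to \emph{function decomposition}. \citet{bogdanov2020} approximately decompose a function from value queries by estimating second differences for all pairs of variables. \citet{aprile2026} find the components of a matroid with $O(n\log n)$ independence queries. Our pricing rule is the greedy rule for polymatroids and convex games \citep{edmonds1970,shapley1971}, whose tight sets are known to determine the components of a polymatroid \citep{bixby1985}. Theorem~\ref{thm:supermodular} is in that tradition. The new step behind our main theorem is that greedy prices expose interactions without any submodularity (Lemma~\ref{lem:cut}).

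\section{CSL with Prices}
\label{sec:prices}

In this section the unknown game is the same in every round. We first determine what can be learned, and then how many queries it takes.

\subsection{Pairwise Testing via Price Gadgets}
\label{subsec:gadgets}

Our queries leave each agent at most one reasonable alternative to its default.

\begin{definition}
\label{def:gadget}
A \textbf{menu} is a pair $M=(a,b)$ of profiles with $a_i\ne b_i$ for all $i$. For $T\subseteq N$ and prices $(p_i)_{i\in T}$, the \textbf{price gadget} $(M,p,T)$ is the query with default $a$ and the following fees: $0$ for each $a_i$, $p_i$ for $b_i$ if $i\in T$, and $2$ for every other action. We call $T$ \textbf{stable} at $(M,p)$ if the answer is true.
\end{definition}

For $D\subseteq N$, let $a^D$ be the profile in which the agents in $D$ play $b$ and the rest play $a$. Define the \emph{gain} and the \emph{slack} of $D$ by
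\[
g(D)=\sum_{S\in\S^*}\left(U_S(a^{D\cap S})-U_S(a)\right),\qquad s(D)=\sum_{i\in D}p_i-g(D).
\]
By \eqref{eq:scale}, adding one agent to $D$ changes $g(D)$ by at most $1$.

\begin{lemma}
\label{lem:gadget}
$T$ is stable if and only if $s(D)\ge0$ for all $D\subseteq T$.
\end{lemma}

\begin{proofof}{Lemma~\ref{lem:gadget}}
Suppose a deviation uses one of the ``other'' actions of Definition~\ref{def:gadget}. Returning that agent to its default saves $2$ and loses at most $1$. So coalition $S$ need only consider the deviations $a^D$ with $D\subseteq S\cap T$, whose net gain is $-s(D)$. The lemma follows because $s(D)=\sum_{S\in\S^*}s(D\cap S)$ for every $D$.
\end{proofof}

\begin{definition}
\label{def:effective}
For distinct $i,j\notin D$, let
\[
\Delta_{ij}(M\mid D)=g(D\cup\{i,j\})-g(D\cup\{i\})-g(D\cup\{j\})+g(D).
\]
The \textbf{synergy} of $i$ and $j$ at $M$ is $\Delta_{ij}(M)=\Delta_{ij}(M\mid\varnothing)$. They \textbf{interact} if $\Delta_{ij}(M)\ne0$ for some menu $M$. The \textbf{effective coalition structure} $\S^\circ$ is the partition of $N$ into the connected components of the graph of interacting pairs.
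\end{definition}

If $i$ and $j$ are in different coalitions, then $\Delta_{ij}(M\mid D)=0$, however much they affect each other's payoffs. Hence $\S^\circ$ refines $\S^*$. If $i,j\in S\in\S^*$, then
\begin{equation}
\label{eq:synergy}
\Delta_{ij}(M)=U_S(a^{\{i,j\}})-U_S(a^{\{i\}})-U_S(a^{\{j\}})+U_S(a).
\end{equation}
This is a nonzero linear function of the payoffs, so $\S^\circ=\S^*$ outside a set of games of measure zero. Also, swapping $a_i$ and $b_i$ negates $\Delta_{ij}(M)$.

\begin{lemma}
\label{lem:telescope}
Let $X=\{x_1,\dots,x_r\}$ and $Y=\{y_1,\dots,y_t\}$ be disjoint, and let $X_k$ and $Y_\ell$ consist of their first $k$ and first $\ell$ elements. Then
\[
g(X\cup Y)-g(X)-g(Y)=\sum_{k=1}^r\sum_{\ell=1}^t\Delta_{x_ky_\ell}(M\mid X_{k-1}\cup Y_{\ell-1}),
\]
and the terms of non-interacting pairs vanish. In particular, $g(D)=\sum_{C\in\S^\circ}g(D\cap C)$, and likewise for $s$.
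\end{lemma}

\begin{proofof}{Lemma~\ref{lem:telescope}}
The sum telescopes in both indices, and $g(\varnothing)=0$. Pairs in different coalitions contribute $0$. For $i,j\in S\in\S^*$, we have $\Delta_{ij}(M\mid D)=\Delta_{ij}(M')$, where $M'$ swaps the two menu actions of each agent in $D\cap S$. This is $0$ unless $i$ and $j$ interact.
\end{proofof}

Call two instances \emph{equivalent} if they give the same answer to every query. The next theorem says that $\S^\circ$ is the unique finest partition consistent with the answers.

\begin{theorem}
\label{thm:identify}
The following hold for every instance.
\begin{enumerate}[(a)]
\item All equivalent instances have the same effective structure $\S^\circ$.
\item Some equivalent instance has $\S^\circ$ as its true coalition structure.
\item Some instance with only singleton coalitions answers true whenever the given one does.
\end{enumerate}
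\end{theorem}

\begin{proofof}{Theorem~\ref{thm:identify}}
For (a), we claim that $i$ and $j$ interact if and only if, at some $(M,p)$, the sets $\{i\}$ and $\{j\}$ are stable but $\{i,j\}$ is not. We have $s(\{i,j\})=s(\{i\})+s(\{j\})-\Delta_{ij}(M)$, so this pattern forces $\Delta_{ij}(M)>0$. Conversely, an interacting pair has $\Delta_{ij}(M)>0$ for some $M$, after a swap if necessary. The prices $p_i=g(\{i\})$ and $p_j=g(\{j\})$ then produce the pattern.

For (b), give agent $i$ the utility $U_S/|C|$, where $S=[i]_{\S^*}$ and $C=[i]_{\S^\circ}$. Then $C$ has utility $U_S$. Every deviation of $S$ from a default $a$ is $a^D$ for some menu $(a,b)$ and some $D\subseteq S$. By Lemma~\ref{lem:telescope}, its net gain is the sum of the net gains of the deviations $a^{D\cap C}$. So $S$ has a profitable deviation exactly when some effective coalition $C\subseteq S$ has one.

For (c), give each $i\in S\in\S^*$ the utility $U_S$. A profitable deviation of $i$ in this instance is a profitable deviation of $S$ in the given one.
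\end{proofof}

By (c), a list of equilibria observed at various prices is always consistent with the absence of collusion. Evidence of a coalition requires a default that is \emph{rejected}, which is what the CSL oracle supplies. The following parameters measure how easy such evidence is to find.

\begin{definition}
\label{def:regular}
Let $\mu$ be a distribution over menus that the learner can sample, uniform unless stated otherwise. For $\rho,\gamma\in(0,1]$, a pair $\{i,j\}$ is \textbf{$(\rho,\gamma)$-visible} if $\Pr_{M\sim\mu}[\Delta_{ij}(M)\ge\gamma]\ge\rho$. An instance is \textbf{$(\rho,\gamma)$-regular} if every interacting pair is $(\rho,\gamma)$-visible.
\end{definition}

For uniform $\mu$, swapping gives $\Pr[\Delta_{ij}(M)\ge\gamma]=\frac12\Pr[|\Delta_{ij}(M)|\ge\gamma]$. So substitutes are as visible as complements, and every instance is regular for some $\rho,\gamma>0$.

\subsection{Lower Bound of Sample Complexity}
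\label{subsec:lower}

With designed games, counting partitions gives the right lower bound. With unknown payoffs, the learner must also locate the prices at which agents are nearly indifferent, and the two costs multiply.

\begin{theorem}
\label{thm:lower}
Suppose an algorithm outputs $\S^*$ with probability at least $2/3$ on every $(\rho,\gamma)$-regular instance with two actions per agent and $\S^\circ=\S^*$. Let $q$ be its sample complexity.
\begin{enumerate}[(a)]
\item If $\rho\le1/2$, then $q=\Omega(n\log n)$.
\item If $2^{-n/4}\le\rho\le1/4$ and $\gamma\le1/\ln^2n$, then $q=\Omega(\rho^{-1}n\log n\log(1/\gamma))$.
\end{enumerate}
Both bounds hold for all sufficiently large $n$, with absolute constants.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. For (b), we hide about $\sqrt n$ pairs in a game where the actions of half of the agents form a context. In each context, the other agents have fresh indifference points. We show that every price placed close to such a point in an informative query costs $\Omega(\log(1/\gamma))$ queries on average. To be confident that no pair was missed, the learner needs $\Omega(\rho^{-1}\log n)$ such prices per agent.

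\subsection{The Priced Iterative Grouping Algorithm}
\label{subsec:algorithm}

Testing pairs one at a time takes a quadratic number of queries. It is tempting to make every agent nearly indifferent and test a whole group at once. But then partners that are already known deviate together, and their deviation hides all others. Using one representative per known block avoids this, but can miss the single pair that links two large blocks.

Our algorithm, PriceIG, sets prices greedily. It releases the agents in order and lowers the price of agent $k$ until $N_k=\{1,\dots,k\}$ is about to become unstable. This price automatically offsets the synergies of $k$ with earlier agents. PriceIG then lowers the price slightly further and searches for the blocks that the resulting deviation needs. We call one pass over the agents a \emph{sweep}.

\begin{algorithm}[htbp]
\caption{Priced Iterative Grouping (PriceIG)}
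\label{alg:main}
\textbf{Input}: A menu distribution $\mu$, a precision $\eta\in(0,1]$ and a number of sweeps $R$

\textbf{Output}: A partition $\S$ of $N$
\begin{algorithmic}[1]
\STATE Let $\S\gets\{\{1\},\dots,\{n\}\}$.
\FOR{each of $R$ sweeps}
\STATE Draw $M\sim\mu$. All stability tests below use $M$ and the current prices.
\FOR{$k=1,\dots,n$}
\STATE Let $\lo\gets-2$ and $\hi\gets2$.
\WHILE{$\hi-\lo>\eta$}
\STATE Let $p_k\gets(\lo+\hi)/2$. If $N_k$ is stable, let $\hi\gets p_k$; otherwise let $\lo\gets p_k$.
\ENDWHILE
\STATE Let $p_k\gets\lo$, and let $B_1,\dots,B_t$ be the blocks of $\S$ other than $[k]_\S$.
\WHILE{$[k]_\S\cap N_k$ is stable}
\STATE Binary search for the least $\ell\le t$ such that $([k]_\S\cup B_1\cup\dots\cup B_\ell)\cap N_k$ is unstable.
\STATE Merge $B_\ell$ into $[k]_\S$ and let $t\gets\ell-1$.
\ENDWHILE
\STATE Let $p_k\gets\hi$.
\ENDFOR
\ENDFOR
\STATE \textbf{return} $\S$.
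\end{algorithmic}
\end{algorithm}

The following invariants hold in every instance, regular or not.

\begin{lemma}
\label{lem:invariants}
PriceIG makes at most $Rn(\lceil\log_2(4/\eta)\rceil+1)+(n-1)(\lceil\log_2n\rceil+1)$ queries. Moreover:
\begin{enumerate}[(a)]
\item $\S$ always refines $\S^\circ$.
\item At the end of each sweep, $s(D)\ge0$ for all $D\subseteq N$.
\item At the end of each sweep, every agent $k$ has a set $D_k$ with $k\in D_k\subseteq[k]_\S\cap N_k$ and $s(D_k)<\eta$.
\end{enumerate}
\end{lemma}

\begin{proofof}{Lemma~\ref{lem:invariants}}
Assume inductively that (a) holds and that $N_{k-1}$ is stable when step $k$ begins. Then any subset of $N_k$ with negative slack contains $k$. At $p_k=2$, every $D\subseteq N_k$ containing $k$ has $s(D)\ge s(D\setminus\{k\})+1>0$. At $p_k=-2$, we have $s(\{k\})<0$. So throughout Lines 5 to 7, $N_k$ is stable at $p_k=\hi$ and unstable at $p_k=\lo$. After Line 12, $N_k$ is stable. For $k=n$ this is (b).

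Now consider Lines 8 to 11, and write $T_\ell=([k]_\S\cup B_1\cup\dots\cup B_\ell)\cap N_k$. The set $T_t$ is always unstable: it starts as $N_k$, and after Line 11 it equals the unstable set found on Line 10. When Line 10 is reached, $T_0$ is stable. Supersets of unstable sets are unstable by Lemma~\ref{lem:gadget}, so the binary search finds an $\ell\ge1$ with $T_\ell$ unstable and $T_{\ell-1}$ stable.

Take $D\subseteq T_\ell$ with $s(D)<0$. By Lemma~\ref{lem:telescope}, we may take $D$ inside one effective coalition. It contains $k$, and it meets $B_\ell$ because $T_{\ell-1}$ is stable. Hence $B_\ell$ and $[k]_\S$ lie in the same effective coalition, and the merge preserves (a).

When the loop on Line 9 ends, some $D_k\subseteq[k]_\S\cap N_k$ has negative slack, and $k\in D_k$. Line 12 raises its slack by at most $\eta$. The rest of the sweep leaves $p_1,\dots,p_k$ unchanged and can only enlarge $[k]_\S$. This proves (c).

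Each step $k$ uses $\lceil\log_2(4/\eta)\rceil$ queries on Line 7 and one final query on Line 9. Each merge uses at most $\lceil\log_2n\rceil+1$ more. There are at most $n-1$ merges over all sweeps.
\end{proofof}

The sets $D_k$ are nearly indifferent to deviating. The learner does not know them, and they depend on the menu in a complicated way. The synergies between two of them can have both signs and cancel. The key observation is that across every cut containing an interacting pair, there are two of these sets for which no cancellation is possible.

\begin{lemma}
\label{lem:cut}
Let $X\notin\S^\circ$ be a block of $\S$ at the start of a sweep. There is an interacting pair $\{i,j\}$, determined by $X$ and the instance alone, such that $X$ is merged during the sweep whenever $\Delta_{ij}(M)\ge2\eta$.
\end{lemma}

\begin{proofof}{Lemma~\ref{lem:cut}}
By Lemma~\ref{lem:invariants}(a), $X$ is a proper subset of an effective coalition. So some interacting pair has exactly one member in $X$. Among these pairs $i<j$, choose the one with the smallest $j$, and subject to that, the smallest $i$.

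Suppose that $\Delta_{ij}(M)\ge2\eta$ and that $X$ is still a block at the end of the sweep. Then one of the sets $D_i,D_j$ of Lemma~\ref{lem:invariants}(c) lies in $X$, and the other lies in $N\setminus X$. Consider $(x,y)\in D_i\times D_j$ other than $(i,j)$. We have $x\le i<j$ and $y\le j$. If $y<j$, then $x$ and $y$ do not interact, by the choice of $j$. If $y=j$, then $x<i$, and they do not interact, by the choice of $i$.

Apply Lemma~\ref{lem:telescope} to $D_i$ and $D_j$, listing $i$ and $j$ first. Only the first term survives, so
\[
s(D_i\cup D_j)=s(D_i)+s(D_j)-\Delta_{ij}(M)<2\eta-2\eta=0.
\]
This contradicts Lemma~\ref{lem:invariants}(b).
\end{proofof}

\begin{theorem}
\label{thm:main}
Let $\delta\in(0,1)$, and run PriceIG with $\eta=\gamma/2$ and $R=\lceil2\rho^{-1}\ln(n/\delta)\rceil$. Its sample complexity is
\[
O\!\left(\frac n\rho\,\log\frac n\delta\,\log\frac2\gamma\right).
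\]
On every instance, it never groups agents from different coalitions. On every $(\rho,\gamma)$-regular instance, it outputs $\S^\circ$ with probability at least $1-\delta$.
\end{theorem}

\begin{proofof}{Theorem~\ref{thm:main}}
The first two claims follow from Lemma~\ref{lem:invariants}. For the third, let $\Phi=|\S|-|\S^\circ|$, and condition on the history before a sweep. At least $\Phi$ blocks of $\S$ are not in $\S^\circ$. For each of them, the pair in Lemma~\ref{lem:cut} is fixed before $M$ is drawn. By regularity, each is therefore merged with probability at least $\rho$. The number of blocks falls by at least half the number of blocks that are merged. So the expected value of $\Phi$ after the sweep is at most $(1-\rho/2)\Phi$. After $R$ sweeps, $\Pr[\S\ne\S^\circ]\le\E[\Phi]\le ne^{-\rho R/2}\le\delta$.
\end{proofof}

For constant $\rho$, $\gamma$ and $\delta$, this is $O(n\log n)$, the same order as for a learner who designs the entire game. For constant $\delta$, it is optimal up to a constant factor throughout the range of Theorem~\ref{thm:lower}(b).

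\subsection{Application to Smoothed, Succinct and Supermodular Games}
\label{subsec:classes}

Theorem~\ref{thm:main} depends only logarithmically on $\gamma$, so the main question in applications is the size of $\rho$. It is constant in two broad settings. In both, we rescale money so that \eqref{eq:scale} holds. The proofs for this subsection are in Appendix~\ref{app:classes}.

\paragraph{CSL with smoothed games.} A small perturbation makes the true structure learnable in any finite game, whatever the number of actions.

\begin{corollary}
\label{cor:smoothed}
Fix any utilities in $[0,1]$ and any $\S^*$. Add to every payoff entry, once, an independent uniform noise from $[-\sigma,\sigma]$, where $0<\sigma\le1$. Given $\sigma$, PriceIG outputs $\S^*$ with probability at least $1-2\delta$ using $O(n\log(n/\delta)\log(n/(\sigma\delta)))$ queries.
\end{corollary}

\paragraph{CSL with succinct games.} A game has \emph{order $d$} if every utility is a sum of terms that each depend on the actions of at most $d$ agents. Polymatrix games have order $2$. Graphical games of degree $d-1$ have order $d$, as do congestion games with polynomial costs of degree $d-1$. The learner does not need to know the graph or the costs.

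\begin{corollary}
\label{cor:succinct}
Consider a game of order $d$ with at most $\kappa$ actions per agent and integer utilities in $[-B,B]$. Given $d$, $\kappa$ and $B\ge1$, PriceIG outputs $\S^\circ$ with probability at least $1-\delta$ using $O(\kappa^{d+2}n\log(n/\delta)\log(nB))$ queries.
\end{corollary}

\paragraph{CSL with supermodular games.} A platform may wish to keep the status quo as the only default. Call a menu $M$ \emph{supermodular} if $\Delta_{ij}(M\mid D)\ge0$ for all $i,j,D$. For example, let $a$ be ``all online'' and $b$ be ``all offline''. Then $M$ is supermodular if each coalition's gain is a convex function of the number of its members who go offline, minus their individual costs. Here one deterministic sweep suffices, even for synergies that appear only when many members move together.

\begin{theorem}
\label{thm:supermodular}
Let $M$ be supermodular. One sweep with menu $M$ and $\eta=\gamma/n$ uses at most $2n\log_2n+n\log_2(1/\gamma)+6n$ queries. It groups together every pair with $\Delta_{ij}(M\mid D)\ge\gamma$ for some $D$. In particular, it outputs $\S^\circ$ if these pairs connect each effective coalition. Its final prices make $N$ stable, and their sum is within $\gamma$ of the least possible sum for such prices.
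\end{theorem}

\section{CSL with Changing Private Values}
\label{sec:values}

PriceIG relies on indifference points that stay in place while it searches for them. In many markets, values change from round to round. We now let agent $i$ have utility $u_i(a)+v_i^t(a_i)$ in round $t$, and assume that \eqref{eq:scale} holds in every round. Coalitions know their members' values, but the learner never observes them. An adversary chooses $v^t$ knowing all earlier queries and answers, but not the random choices that the learner makes in round $t$. The terms $v_i^t$ cancel in \eqref{eq:synergy}, so the synergies and $\S^\circ$ do not depend on $t$.

\subsection{Pairwise Testing via Counting Equilibria}
\label{subsec:counting}

Let two agents choose between two actions each, at random prices. Two partners almost surely have exactly one equilibrium, their joint optimum. Two independent agents may have zero, one or two pure equilibria. We turn this difference into an unbiased estimator that the values cannot affect.

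Fix a pair $\{i,j\}$ and a menu $M$. For $x,y\in\{0,1\}$, let $M_{xy}$ be $M$ with $a_i,b_i$ swapped if $x=1$, and with $a_j,b_j$ swapped if $y=1$.

\begin{definition}
\label{def:probe}
A \textbf{probe} of $T\subseteq\{i,j\}$ draws fresh independent uniform $x,y\in\{0,1\}$ and $p_i,p_j\in[-1,1]$, and queries $(M_{xy},p,T)$. It records the sign $\chi_T=(-1)^{x+y}$ and the bit $o_T=\ind{T\text{ is stable}}$. A \textbf{trial} probes $\{i\}$, $\{j\}$ and $\{i,j\}$ in three successive rounds and returns $Z=Y_iY_j-W$, where
\[
Y_i=4\chi_{\{i\}}o_{\{i\}},\qquad Y_j=4\chi_{\{j\}}o_{\{j\}},\qquad W=16\,o_{\{i,j\}}-4.
\]
\end{definition}

\begin{lemma}
\label{lem:unbiased}
Against every adversary, the expectation of $Z$ given $M$ and the history before the trial is $\Delta_{ij}(M)^2$.
\end{lemma}

\begin{proofof}{Lemma~\ref{lem:unbiased}}
Consider one probe, and condition on $M$, the past and the current values. Let $\alpha_y$ be the gain to $i$'s coalition when $i$ moves from $a_i$ to $b_i$, while $j$ plays $a_j$ (if $y=0$) or $b_j$ (if $y=1$) and the rest play $a$. Define $\beta_x$ symmetrically for $j$. The differences $d_i=\alpha_1-\alpha_0$ and $d_j=\beta_1-\beta_0$ do not depend on the values. At $M_{xy}$, the gains of $\{i\}$ and $\{j\}$ are $g_i=(-1)^x\alpha_y$ and $g_j=(-1)^y\beta_x$, both in $[-1,1]$.

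Given $x,y$, the set $\{i\}$ is stable with probability $(1-g_i)/2$. Hence
\[
\E[Y_i]=\sum_{x,y}(-1)^{x+y}\,\frac{1-(-1)^x\alpha_y}{2}=d_i,
\]
and likewise $\E[Y_j]=d_j$.

Write $\Delta=\Delta_{ij}(M)$ and $\Delta_{xy}=(-1)^{x+y}\Delta$. Given $x,y$, the set $\{i,j\}$ is stable if and only if $p_i\ge g_i$, $p_j\ge g_j$ and $p_i+p_j\ge g_i+g_j+\Delta_{xy}$. The first two conditions define a rectangle in $[-1,1]^2$ of area $(1-g_i)(1-g_j)$. If $\Delta_{xy}>0$, the third removes a right triangle with legs $\Delta_{xy}$. This triangle fits in the rectangle, because $g_i+\Delta_{xy}=g(\{i,j\})-g(\{j\})\le1$, and likewise for $j$. The triangles removed at the four choices of $(x,y)$ have total area $\Delta^2$. Therefore
\[
\E[W]=\sum_{x,y}\bigl(1-(-1)^x\alpha_y\bigr)\bigl(1-(-1)^y\beta_x\bigr)-\Delta^2-4=d_id_j-\Delta^2.
\]
Each of the three conditional expectations depends only on $M$. By iterated conditioning, $\E[Z]=d_id_j-(d_id_j-\Delta^2)=\Delta^2$.
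\end{proofof}

\subsection{Sample Complexity under Changing Values}
\label{subsec:quadratic}

\begin{theorem}
\label{thm:values}
Suppose the $(\rho,\gamma)$-visible pairs connect each effective coalition, as they do in any $(\rho,\gamma)$-regular instance. Then, against every adversary, $O(\rho^{-2}\gamma^{-4}n^2\log(n/\delta))$ non-adaptive queries recover $\S^\circ$ with probability at least $1-\delta$.
\end{theorem}

\begin{proofof}{Theorem~\ref{thm:values}}
For each pair, run $R=\lceil4608\rho^{-2}\gamma^{-4}\ln(n^2/\delta)\rceil$ trials, each with a fresh menu $M\sim\mu$. Join the pair if the average of $Z$ exceeds $\rho\gamma^2/2$, and output the connected components.

By Lemma~\ref{lem:unbiased}, each trial has conditional mean $\E_\mu[\Delta_{ij}(M)^2]$. This is $0$ for a non-interacting pair and at least $\rho\gamma^2$ for a visible pair. Since $Z\in[-28,20]$, the Azuma--Hoeffding inequality shows that the average misses this mean by $\rho\gamma^2/2$ or more with probability at most $2\exp(-R\rho^2\gamma^4/4608)\le2\delta/n^2$. By a union bound, with probability at least $1-\delta$ we join all visible pairs and only interacting pairs.
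\end{proofof}

The quadratic dependence cannot be avoided, even without an adaptive adversary. The proof is in Appendix~\ref{app:values}.

\begin{theorem}
\label{thm:valueslower}
Let $\gamma=1/(8\ln n)$. There is a family of two-action $(1/2,\gamma)$-regular instances, with values drawn i.i.d.\ from a known distribution, on which any algorithm that outputs $\S^\circ$ with probability at least $2/3$ needs at least $\binom n2/(3e^2)$ queries.
\end{theorem}

For these parameters, Theorem~\ref{thm:main} uses $O(n\log n\log\log n)$ queries when the unknown values are fixed. So redrawing the values raises the sample complexity from $\widetilde\Theta(n)$ to $\widetilde\Theta(n^2)$.

\section{Conclusion and Discussion}
\label{sec:conclusion}

A learner can find coalitions without designing or knowing the game. Individual prices and one-bit observations identify the effective coalition structure. In regular instances with $\rho\ge1/\mathrm{polylog}(n)$ and $\gamma\ge1/\mathrm{poly}(n)$, a near-linear number of observations suffices. As in the original CSL model, coalitions here respond exactly and myopically. Our experiments also use fees as large as twice the bound on a unilateral gain. Open questions include (i) whether a near-linear bound holds for fixed payoffs when visible pairs merely connect each coalition, (ii) the optimal dependence on $\gamma$ above $1/\ln^2n$, (iii) what can be learned with small fees, and (iv) how much is saved by observing who deviates.

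\appendix

\section{Missing Proofs in Sections~\ref{sec:prices} and~\ref{sec:values}}

\subsection{A Distribution That Hides Indifference Points}

In both lower bounds the actions are $0$ and $1$. An arbitrary query is then a pair $(a,p)$, where $p_i\in\mathbb R$ is the extra fee that agent $i$ pays for leaving $a_i$. We draw values so that a price cannot be close to an indifference point without risking a deviation. Let $\lambda=2\ln n$, and let $\nu$ be the distribution on $[-1/2,1/2]$ with density
\[
\varphi(x)=\frac{\lambda e^{-\lambda|x|}}{2(1-1/n)}.
\]

\begin{lemma}
\label{lem:tail}
Let $0<w\le1/(2\lambda)$ and $K=1/(2\lambda w)$. Let $\theta_1,\dots,\theta_L$ be independent samples from $\nu$, and let $J_1,\dots,J_L$ be fixed closed intervals, possibly empty or unbounded. Let $H$ count the indices $\ell$ for which $\theta_\ell$ is within $w$ of a finite endpoint of $J_\ell$. Then
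\[
\E\left[\ind{\theta_\ell\in J_\ell\text{ for all }\ell}\,K^H\right]\le e^{2L/n}.
\]
\end{lemma}

\begin{proofof}{Lemma~\ref{lem:tail}}
Let $\theta\sim\nu$ and $G(x)=\Pr[\theta>x]+1/n$. For $x\in[0,1/2]$, integration gives
\[
\varphi(x)=\lambda\left(\Pr[\theta>x]+\frac1{2(n-1)}\right)\le\lambda G(x).
\]
The inequality extends to all $x$, because $\varphi$ is even, vanishes outside $[-1/2,1/2]$, and $G$ is non-increasing. Thus $-(\ln G)'\le\lambda$ almost everywhere, and for every $t$,
\[
\Pr[t-w\le\theta\le t]=G(t-w)-G(t)\le(e^{\lambda w}-1)G(t)\le G(t)/K.
\]
A symmetric bound holds for lower endpoints. So $\theta$ lies in an interval $J$ and within $w$ of one of its endpoints with probability at most $(\Pr[\theta\notin J]+2/n)/K$. The expectation in the lemma is a product over $\ell$, and each factor is at most $\Pr[\theta\in J_\ell]+\Pr[\theta\notin J_\ell]+2/n\le e^{2/n}$.
\end{proofof}

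\subsection{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

\begin{proofof}{Theorem~\ref{thm:lower}}
Part (a) is the counting argument of \citet{xu2024}. For any partition, let $U_S(a)=\sum_{i\in S}a_i\bmod2$, shared equally among the members of $S$. Partners have synergy $\pm2$, so the instance is $(1/2,1)$-regular. Once its coins are fixed, the algorithm has at most $2^q$ outputs. Hence $2^q$ is at least $2/3$ of the number of partitions of $N$, and $q=\Omega(n\log n)$.

We prove (b) in four steps.

\medskip\noindent\textbf{Step 1: the instances.}
Call $\lfloor n/2\rfloor$ of the agents \emph{test agents}. The others are singletons with zero utility, and their action profile $c$ is the \emph{context}. Test agent $i$ has utility $\theta_{i,c}\,a_i$, where all $\theta_{i,c}\sim\nu$ are independent.

To obtain the random instance $\I_k$, choose a uniformly random sequence $e_1,\dots,e_k$ of disjoint pairs of test agents, and make these pairs coalitions. For each such pair $e=\{i,j\}$ and each context $c$, draw an independent bit $\xi_{e,c}$ with mean $3\rho$. Add $\frac\gamma2\xi_{e,c}\,a_ia_j$ to the utilities of both $i$ and $j$. The remaining test agents are singletons, and we call them \emph{free}. Take $k=\lfloor\sqrt n\rfloor$, so that at least $n/3$ agents are free when $n$ is large.

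Condition \eqref{eq:scale} holds because $1/2+\gamma\le1$. The synergy of $e=\{i,j\}$ is $\gamma\xi_{e,c}(1-2a_i)(1-2a_j)$. So $e$ is $(\rho,\gamma)$-visible if $\xi_{e,c}=1$ for at least a $2\rho$ fraction of the contexts. By the Chernoff bound, this fails with probability at most $\exp(-\rho2^{n/2}/6)\le\exp(-2^{n/4}/6)$. Thus, with probability $1-o(1)$, $\I_k$ is regular and has $\S^\circ=\S^*$. We may therefore fix the coins of the algorithm so that it is correct on $\I_k$ with probability at least $3/5$. We may also assume that it makes exactly $q\ge1$ queries on every sequence of answers.

\medskip\noindent\textbf{Step 2: few indifference points are exposed.}
Run the algorithm on $\I_k$. At a query $(a,p)$ with context $c$, the net gain of a free agent $i$ from deviating is
\[
r_i=(1-2a_i)\theta_{i,c}-p_i.
\]
For the analysis only, define the \emph{shadow} of this query by adding $\gamma$ to every price. Say that $(i,c)$ is \emph{exposed} if $i$ is free and some query with context $c$ has both a true shadow and $r_i\ge-\gamma$. Let $H_i$ be the number of contexts $c$ with $(i,c)$ exposed, and let $H=\sum_iH_i$.

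Set $w=2\gamma$ and $K=1/(2\lambda w)=1/(8\gamma\ln n)$. Since $\gamma\le1/\ln^2n$, we have $K\ge\gamma^{-1/2}/8$. So $\ln K\ge\frac14\ln(1/\gamma)>0$ when $n$ is large.

Condition on the pairs, and fix a possible list $\tau$ of answers to the $q$ queries and their $q$ shadows. This list determines all the queries. For a free agent $i$ and a context $c$ that occurs in them, let $J_{i,c}(\tau)$ be the interval of all $\theta$ that satisfy $(1-2a_i)\theta\le p_i+\gamma$ for every query with context $c$ whose shadow is true in $\tau$. There are at most $qn/2$ such intervals.

If the run produces $\tau$, then $\theta_{i,c}\in J_{i,c}(\tau)$ for all these $(i,c)$. If in addition $(i,c)$ is exposed, then one of the defining inequalities is tight up to $2\gamma$, so $\theta_{i,c}$ is within $w$ of an endpoint of $J_{i,c}(\tau)$. Applying Lemma~\ref{lem:tail} to each of the at most $4^q$ lists and summing gives $\E[K^H]\le(4e)^q$. By Markov's inequality,
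\begin{equation}
\label{eq:exposed}
\Pr\left[H>\frac{5q}{\ln K}\right]\le(4e^{-4})^q<\frac1{10}.
\end{equation}

\medskip\noindent\textbf{Step 3: one more pair may go unnoticed.}
Extend $\I_k$ to $\I_{k+1}$ by choosing a uniformly random pair $e=\{i,j\}$ of free agents and fresh bits $\xi_{e,c}$. Suppose that $\xi_{e,c}=0$ whenever $(i,c)$ or $(j,c)$ is exposed. We claim that each query of the run on $\I_k$ has the same answer in $\I_{k+1}$.

Let $c$ be the context of the query. Only the incentives of $i$ and $j$ have changed. If $\xi_{e,c}=0$, the utility of $e$ is additive in this context, so $e$ deviates exactly when $i$ or $j$ did. If $\xi_{e,c}=1$, then neither $(i,c)$ nor $(j,c)$ is exposed, and the new term changes the gain of any deviation by at most $\gamma$. There are two cases.
\begin{itemize}
\item The shadow is true in $\I_k$. Then $r_i,r_j<-\gamma$. So $i$ and $j$ have no profitable deviation in either instance, and the other coalitions determine the answer.
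\item The shadow is false in $\I_k$. Then some deviation has net gain greater than $\gamma$ in the query itself. It is still available and profitable in $\I_{k+1}$, so both answers are false.
\end{itemize}
This proves the claim, and under the supposition the two runs are identical.

Since $3\rho\le3/4$, we have $1-3\rho\ge e^{-6\rho}$. Given $\I_k$, the mean of $H_i+H_j$ over the choice of $e$ is at most $6H/n$. By Jensen's inequality,
\begin{equation}
\label{eq:same}
\Pr[\text{the two runs are identical}\mid\I_k]\ge\E_e\left[(1-3\rho)^{H_i+H_j}\right]\ge\exp(-36\rho H/n).
\end{equation}

\medskip\noindent\textbf{Step 4: symmetry.}
For $\ell\le k+1$, let $F_\ell$ be the event that the output on $\I_{k+1}$ is the true partition with $e_\ell$ split into singletons. These events are disjoint. They are equally likely, because the planted pairs are exchangeable and the instance does not depend on their order. So $\Pr[F_{k+1}]\le1/(k+1)\le n^{-1/2}$.

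By Step 1 and \eqref{eq:exposed}, with probability at least $1/2$ the algorithm is correct on $\I_k$ and $H\le5q/\ln K$. If the two runs are also identical, then $F_{k+1}$ occurs. By \eqref{eq:same},
\[
\frac12\exp\left(-\frac{180\rho q}{n\ln K}\right)\le n^{-1/2}.
\]
Hence $q\ge\frac{n\ln K}{180\rho}\left(\frac12\ln n-\ln2\right)=\Omega(\rho^{-1}n\log n\log(1/\gamma))$.
\end{proofof}

\subsection{Proofs for Section~\ref{subsec:classes}}
\label{app:classes}

\begin{proofof}{Corollary~\ref{cor:smoothed}}
Let $\gamma_0=\sigma\delta/n^2$, and fix two partners $i,j$ and a menu $M=(a,b)$. The noise in $u_i(a)$ enters \eqref{eq:synergy} with coefficient $1$. So $|\Delta_{ij}(M)|<\gamma_0$ with probability at most $\gamma_0/\sigma$. By Markov's inequality, this holds for more than half of all menus with probability at most $2\gamma_0/\sigma$. By a union bound, with probability at least $1-\delta$, every pair of partners has $\Pr_M[\Delta_{ij}(M)\ge\gamma_0]\ge1/4$. In that case $\S^\circ=\S^*$.

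The perturbed utilities lie in $[-1,2]$, so dividing them by $3n$ ensures \eqref{eq:scale}. Apply Theorem~\ref{thm:main} with $\rho=1/4$ and $\gamma=\gamma_0/(3n)$.
\end{proofof}

\begin{proofof}{Corollary~\ref{cor:succinct}}
We use a standard bound of Schwartz--Zippel type. Let $h$ be a nonzero function on a product of sets of size at most $\kappa$, and suppose $h$ is a sum of terms that each depend on at most $r$ coordinates. Then $h\ne0$ at a uniform point with probability at least $\kappa^{-r}$.

This is clear if $h$ is constant, and in particular if $r=0$. Otherwise, choose a coordinate and two of its values $z,z'$ such that $h(\cdot,z)-h(\cdot,z')$ is not identically zero. This difference is a sum of terms in at most $r-1$ coordinates, so by induction it is nonzero with probability at least $\kappa^{-(r-1)}$. Wherever it is nonzero, at least one value of the chosen coordinate makes $h$ nonzero. This proves the bound.

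Now let $i,j$ interact, and fix $(a_i,b_i,a_j,b_j)$ so that the synergy is a nonzero function of the other defaults. Only terms that involve both $i$ and $j$ survive in \eqref{eq:synergy}, so the bound applies with $r=d-2$. Whenever the synergy is nonzero, it is at least $1$ either for this quadruple or for the one with $a_i,b_i$ swapped. Each quadruple has probability at least $\kappa^{-4}$. After dividing the utilities by $2nB$, the instance satisfies \eqref{eq:scale} and is $(\kappa^{-(d+2)},1/(2nB))$-regular. Apply Theorem~\ref{thm:main}.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:supermodular}}
The query bound, the stability of $N$ and the fact that $\S$ refines $\S^\circ$ follow from Lemma~\ref{lem:invariants}. The function $g$ is supermodular, so at the final prices $s$ is submodular and nonnegative. Hence $s(X\cup Y)\le s(X)+s(Y)$ for all $X,Y$. A nonempty union $X$ of blocks of $\S$ equals $\bigcup_{k\in X}D_k$, so $s(X)<|X|\eta$.

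Taking $X=N$ gives $\sum_ip_i<g(N)+\gamma$. By Lemma~\ref{lem:gadget}, any prices that make $N$ stable sum to at least $g(N)$. This proves the claim about prices.

Finally, suppose that $\Delta_{ij}(M\mid D)\ge\gamma$ but $j\notin X=[i]_\S$. Let $Y=N\setminus X$. Order $X$ starting with $D\cap X$ and then $i$, and order $Y$ starting with $D\cap Y$ and then $j$. In Lemma~\ref{lem:telescope}, all terms are nonnegative and one of them is $\Delta_{ij}(M\mid D)$. So
\[
\gamma\le g(N)-g(X)-g(Y)=s(X)+s(Y)-s(N)<n\eta=\gamma,
\]
a contradiction.
\end{proofof}

\subsection{Proof of Theorem~\ref{thm:valueslower}}
\label{app:values}

\begin{proofof}{Theorem~\ref{thm:valueslower}}
Let $\pi(a)=\sum_{i\in N}a_i\bmod2$, and let $v_i^t(a_i)=\theta_i^ta_i$ with independent $\theta_i^t\sim\nu$. In the instance $\I_\varnothing$, all agents are singletons and $u_i=\frac\gamma2\pi$. For a pair $e$, the instance $\I_e$ differs only in that $e$ is a coalition and its two members have $u_i=\frac\gamma4\pi$. Condition \eqref{eq:scale} holds in every round. The synergy of $e$ is $\pm\gamma$, so all these instances are $(1/2,\gamma)$-regular and have $\S^\circ=\S^*$.

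Couple all runs by using the same coins and values, and consider query $t$ of the run on $\I_\varnothing$. The net gain $r_i$ of $i$'s coalition from a deviation of $i$ alone is the same in every instance. So the answer in $\I_{\{i,j\}}$ differs only if $r_\ell\le0$ for all $\ell\in N$ and $r_i+r_j+\gamma>0$. This forces $r_i,r_j\in[-\gamma,0]$.

Let $H$ be the number of agents $\ell$ with $|r_\ell|\le\gamma$. The query is independent of $\theta^t$. Given the query, each condition $r_\ell\le0$ confines $\theta_\ell^t$ to a closed half-line, and $|r_\ell|$ is the distance to its endpoint. Apply Lemma~\ref{lem:tail} with $L=n$ and $w=\gamma$, so that $K=2$. The expected number of pairs for which the answer differs is at most
\[
\E\left[\ind{r_\ell\le0\text{ for all }\ell}\binom H2\right]\le\E\left[\ind{r_\ell\le0\text{ for all }\ell}\,2^H\right]\le e^2.
\]
Summing over $q$ queries, there is a pair $\{i,j\}$ for which the runs on $\I_\varnothing$ and $\I_{\{i,j\}}$ diverge with probability at most $e^2q/\binom n2$. The two instances have different correct outputs, so this probability must be at least $1/3$.
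\end{proofof}

\end{document}
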